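# Distance-Based Outlier Detection at the Cost of Verifying a Minimum Solving Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solving set is a subset of a data set whose distances to all the objects suffice to identify the top $n$ distance-based outliers. If the data set has $N$ objects and its smallest solving set has size OPT, the outliers can be verified with $N\cdot\mathrm{OPT}$ distance computations. That set, however, is unknown and NP-hard to find. It is shown that not knowing it costs only a constant factor: a randomized algorithm always returns the exact outliers and computes $O(N\cdot\mathrm{OPT})$ distances in expectation. The constant is absolute, and nothing is assumed about the dimension, the distribution, or the distance function. The bound is proved optimal, already for Euclidean data, and unattainable by methods that work by comparing selected objects with the whole data set. For an arbitrary monotone function of the $k$ nearest neighbor distances the cost grows by a factor $O(\log k)$, which is also proved necessary.

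**Index Terms**—Distance-based outliers, solving set, query complexity, randomized algorithms.

## 1 Introduction

Distance-based methods give each object a weight that depends on the distances to its $k$ nearest neighbors, and report the $n$ objects of greatest weight [1], [2], [3]. In the worst case this takes a quadratic number of distance computations. Real data sets are usually much easier, and one would like to know which property makes them so.

Angiulli, Basta, and Pizzuti [4] identified a candidate property. They defined a *solving set* as a subset $S$ of the data set $D$ such that the distances in $S\times D$ prove which objects are the outliers. They found small solving sets in real data, used them to classify new objects, and proved that finding a smallest one is NP-hard. Their algorithm computes at most $|D|\cdot|S|$ distances, where $S$ is the set it happens to produce. This says nothing about the best solving set. In fact the algorithm can take quadratic time when a solving set of four objects exists.

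In this paper we ask whether the mere *existence* of a small solving set makes detection fast, and determine the cost up to a constant factor. Let $N=|D|$ and let OPT be the minimum size of a solving set. The results are the following:

- the exact outliers are found with $O(N\cdot\mathrm{OPT})$ expected distance computations, for every distance function and all $n$ and $k$, under both of the usual weights;
- a matching lower bound is proved for all randomized algorithms;
- algorithms that access the data through complete scans are shown to lose a factor $\log(N/\mathrm{OPT})$;
- for general monotone weights, a further factor of order $\log k$ is shown to be sufficient and, for algorithms that never err, necessary.

Section 2 reviews earlier work and Section 3 fixes the problem. Section 4 states the main theorem. The lower bounds are proved in Section 5, and the algorithm is described and analyzed in Section 6. Section 7 discusses the scope of the results.

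## 2 Related Work

Distance-based outliers were introduced by Knorr and Ng [1]. Ramaswamy et al. [2] rank objects by the distance to the $k$-th neighbor, and Angiulli and Pizzuti [3] by the sum of the first $k$ distances. Exact methods for general distances include the randomized nested loop of Bay and Schwabacher [5], the SolvingSet algorithm [4], its successor FastSolvingSet [6], and proximity graphs [7]. To our knowledge, none has a cost guarantee in terms of OPT.

The closest result of this kind concerns the radius of a graph. Dragan et al. [8] show that if $\ell$ vertices certify the radius, then $O(\ell\log^3N)$ one-to-all distance queries find it. There each vertex is dismissed by a single member of the certificate, while here $k$ members contribute real amounts to a weight. Our bound has no logarithmic factor, which by Theorem 5.2 is impossible with one-to-all queries.

A bound without logarithms is known for the strict saddlepoint of a matrix. Up to a change of sign, this is an instance with $n=k=1$ and $\mathrm{OPT}\le2$. It can be found by reading $O(N)$ entries [9], and even in linear time [10], [11]. Theorem 4.3 gives the corresponding bound on entries for certificates of every size. Like [10], we compare rows through sampled quantiles.

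Our algorithm also borrows from work on covering problems. Doubling the sampling probability of useful objects goes back to Clarkson [12], and sampled multiplicative updates are used in [13], [14]. The argument that each step either learns about the optimum or covers many elements is due to Gupta, Kehne, and Levin [15]. The truncation in Proposition 6.1 is that of knapsack-cover inequalities [16], [17]. The square-root update rates are inspired by the removal of the logarithm from bandit regret by Audibert and Bubeck [18]. What is new is to slow down the updates of both rows and columns so that the total cost has no logarithm, while handling real-valued weights and an unknown threshold.

## 3 Problem Formulation

Let $D$ be a set of $N$ objects, let $1\le n,k\le N$, and let $\mathrm{dist}:D\times D\to[0,\infty)$ be any function. Neither symmetry nor the triangle inequality is required. The *cost* of an algorithm is the number of values of dist that it computes.

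For $A\subseteq D$, let $\delta_i(q,A)$ be the $i$-th smallest of the values $\mathrm{dist}(q,s)$, $s\in A$, or $\infty$ if $|A|<i$. As in [4], $q$ counts among its own neighbors when $q\in A$. The *weight* of $q$ in $A$ is

$$w(q,A)=F\big(\delta_1(q,A),\dots,\delta_k(q,A)\big)$$

if $|A|\ge k$, and $\infty$ otherwise. Here $F$ is a real function that is nondecreasing in each argument, so enlarging $A$ cannot increase a weight.

The *standard weights* are the sum $\delta_1+\dots+\delta_k$ and the distance $\delta_k$. We put $\kappa=1$ for these two and $\kappa=1+\ln k$ for any other weight.

The *Outlier Detection Problem* (ODP) asks for $n$ objects with the greatest values of $w(q,D)$. Let $\tau$ be the $n$-th greatest value, and let $\mathit{Out}=\{q: w(q,D)\ge\tau\}$. Our algorithm returns all of $\mathit{Out}$, ties included. The threshold $\tau$ is not part of the input.

## 4 Solving ODP at the Cost of Verification

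By Proposition 4.2 of [4], the original definition of a solving set is equivalent to the following.

*Definition 4.1:* A *solving set* is a set $T\subseteq D$ with $|T|\ge\max\{n,k\}$ such that $w(q,T)<\tau$ for every $q\notin T$. Its minimum size is denoted by OPT.

The algorithm also competes with a more permissive, randomized certificate.

*Definition 4.2:* For an integer $t\ge\max\{n,k\}$, the instance is *$t$-solvable* if there are a set $B$ with $|B|\le t$ and a random set $T\subseteq D$ with $\mathbb E|T|\le t$ such that
$$\Pr[w(q,T)<\tau]\ge 1/2\qquad\text{for every } q\notin B.$$
The least such $t$ is denoted by $t^*$.

Taking both $B$ and $T$ to be a minimum solving set shows that $t^*\le\mathrm{OPT}$.

*Theorem 4.3:* There is a randomized algorithm that always returns $\mathit{Out}$, the weights of its objects, and a solving set $S$. Its expected cost is
$$O(\kappa Nt^*),\quad\text{and hence}\quad O(\kappa N\cdot\mathrm{OPT}).$$
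Moreover, $\mathbb E|S|=O(\kappa t^*\log(2N/t^*))$. The constants are absolute, and the algorithm is given neither $t^*$ nor OPT.

For example, take the sum weight with $n=1$ and $k=3$. Let $D$ consist of three hubs, one isolated object, and $N-4$ leaves. A hub is at distance 1 from every other hub and every leaf, and all remaining distances between distinct objects are 2. Then $\tau=4$, and the hubs with the isolated object form a solving set. Theorem 4.3 gives cost $O(N)$.

On this data set a leaf cannot be pruned before it is compared with a hub. In the nested loop of [5], with constant probability no hub lies in the first half of the random order. In SolvingSet with a fixed number of candidates per step, the greedy choices prefer leaves to hubs, and a random choice finds a hub with probability $O(1/N)$ while half the leaves remain. Both methods therefore have expected cost $\Omega(N^2)$.

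The theorem also applies to certificates that use the triangle inequality.

*Corollary 4.4:* Let dist be a metric. Suppose that, for some nonempty set $P$ of pivots, all metrics that agree with dist on $P\times D$ have the same $\tau$ and $\mathit{Out}$. Then $\mathit{Out}$ can be found, without knowing $P$, at expected cost $O(\kappa N(k|P|+|\mathit{Out}|))$.

*Proof:* For $p\ne q$ let $d_P(q,p)=\min_{s\in P}(\mathrm{dist}(q,s)+\mathrm{dist}(s,p))$. This defines a metric that is at least dist and agrees with it on $P\times D$. Hence every $q\notin\mathit{Out}$ has weight below $\tau$ under $d_P$.

Let $T$ consist of the $k$ nearest neighbors of each pivot. If $p\notin T\cup\{q\}$ and $s$ attains the minimum in $d_P(q,p)$, then under $d_P$ the $k$ neighbors of $s$ are at least as close to $q$ as $p$ is. The $k$ smallest $d_P$-distances from $q$ are thus attained in $T\cup\{q\}$, and so $w(q,T\cup\{q\})<\tau$.

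As shown at the end of Section 6, the cost bound of Theorem 4.3 also holds with $w(q,A\cup\{q\})$ in place of $w(q,A)$. Apply it with this $T$ and with $B=\mathit{Out}$. □

Thus, for fixed $k$ and on *every* metric data set, the cost is within a constant factor of that of scanning the outliers and the best pivots for that data set.

## 5 On the Complexity of Solving ODP

This section proves three lower bounds. All the instances are metrics. We specify distances only between distinct objects, and note that symmetric values in $[1,2]$ always satisfy the triangle inequality.

*Theorem 5.1:* Consider the sum weight, and let $k\ge2$ and $\max\{k,2n+2\}\le t\le N/2$. Any algorithm that solves the ODP with probability at least $2/3$ has expected cost $\Omega(Nt)$ on some Euclidean data set with $\mathrm{OPT}\le t$.

*Proof:* Give each object a label. Objects with equal labels are at distance $1/3$, and other objects are at distance 1. This metric is Euclidean: map $p$ to $\sqrt{1/18}\,e_p+\frac23e_{\mathrm{label}(p)}$, using orthonormal vectors.

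Let $c=\lfloor(t-n)/2\rfloor\ge t/4$. Take two representatives of each label $1,\dots,c$, and $n-1$ objects with private labels. The remaining $m>N/2\ge4$ objects, called *free*, receive independent uniform labels from $\{1,\dots,c\}$. Finally, a uniformly chosen free object $z$ is given a private label instead.

The $n$ objects with private labels have weight $k-1$. Any other object has weight at most $2/3+(k-2)$ in any set of at least $k$ objects containing the representatives. Hence $\mathrm{OPT}\le t$.

Fix the coins of the algorithm and allow it at most $Q=mc/128$ distances. Call its execution on the labels *before* $z$ is relabelled the *null run*. Call a free object *matched* if the null run finds a distance $1/3$ involving it.

Fix a free object $p$ and the labels of all the others. Until $p$ is matched, the null run coincides with the run in which $p$ has a private label, and that run does not depend on the label of $p$. So $p$ is matched within its first $\lfloor c/8\rfloor$ comparisons with probability at most $1/8$. At most $16Q/c=m/8$ objects take part in more comparisons than that. The expected number of matched objects is therefore at most $m/4$.

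If $z$ is not matched, the real run equals the null run, whose answer is correct for at most one choice of $z$. The probability of answering correctly within the budget is thus at most $1/4+1/m<1/2$. So the cost exceeds $Q=\Omega(Nt)$ with probability at least $1/6$. □

For the weight $\delta_k$ and $t\ge2(n+k)$, the same proof gives $\Omega(Nt)$ for metrics. It suffices to reserve $k-2$ objects at distance $1/2$ from all the others, include them in the solving set, and take $c=\lfloor(t-n-k+2)/2\rfloor$.

A *scan* computes the distances from one chosen object to all of $D$. A given minimum solving set can be verified with OPT scans, but scans alone cannot achieve Theorem 4.3.

*Theorem 5.2:* Consider the sum weight, and let $n\ge k\ge3$, $m\ge64$, and $N=4nm$. Any algorithm that accesses dist only through scans and solves the ODP with probability at least $2/3$ makes $\Omega(\mathrm{OPT}\log(N/\mathrm{OPT}))$ expected scans on some metric with $n\le\mathrm{OPT}\le4n$.

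*Proof:* Build $n$ independent blocks, each with $m$ clients and $m$ triples of servers. In each block draw a uniform binary $m\times m$ matrix, a uniform row $z$, and a uniform column $h$. Set column $h$ to ones, and then row $z$ to zeros. A client is at distance 1 from the servers of a triple when the corresponding entry is one. Any two servers are at distance 1, and all other distances are 2.

The $n$ clients $z$ are the outliers, with weight $2k-2$. Together with the $n$ triples $h$ they form a solving set, because every other object has weight at most $3+2(k-3)$ in it.

Fix the coins and all blocks but one. A scan in that block reveals one row or one column. Regard the client named in the answer as a final row scan.

A sequence of $i$ scans that avoids $z$ and $h$ reveals at most $i$ overwritten entries. Its probability is therefore at most $2^i$ times its probability under the matrix before overwriting. Under that matrix the next scan is independent of $(z,h)$, and hits row $z$ or column $h$ with probability $1/m$.

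Let $r=\lfloor\log_2m\rfloor-4$. A hit occurs within $r+1$ scans with probability at most $\sum_{i=0}^r2^i/m\le1/8$. A correct answer is a hit, so the block receives more than $r$ real scans with probability at least $2/3-1/8$. Summing over the blocks gives the claim. □

Finally, the factor $\kappa$ cannot be removed for general weights.

*Theorem 5.3:* For every $k\ge2$ there is a monotone weight with the following property. For $n=1$, every $t\ge k$, and every sufficiently large odd $N$, any algorithm that never errs on metrics has expected cost $\Omega(Nt\log k)$ on some metric with $\mathrm{OPT}\le t+1$.

*Proof:* Let $J=\lfloor\log_2k\rfloor$ and $d_j=1+j/(J+2)$. Define $F=0$ if $\delta_{2^j}\le d_j$ for some $j\in\{1,\dots,J\}$, and $F=\delta_k$ otherwise.

The data set has $m$ clients, $m$ servers, and an object $o$. Servers are at distance 1 from each other and $d_{J+1}$ from $o$. The client–server distances form a random matrix, with a column for each server. All other distances are 2. Consider two laws for the matrix:

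- Under $P_0$ the entries are independent. Each equals $d_j$ with probability $2^j/(Jt)$ for $1\le j\le J$, and 2 otherwise.
- Under $P_T$, where $T$ is a set of $t$ servers, each client independently picks a uniform $j\le J$ and a uniform subset of $2^j$ servers of $T$. It is at distance $d_j$ from these and 2 from the rest of $T$. The other entries are as under $P_0$.

Each single column has the same distribution under both laws. Draw $T$ uniformly and use $P_T$. Then $o$ has weight $d_{J+1}$, all other objects have weight 0, and $T\cup\{o\}$ is a solving set.

Before stopping, the algorithm must *certify* each client, by finding $2^j-1$ servers within distance $d_j$ of it for some $j\le J$. Otherwise, setting the unread distances of that client to 2 would give it weight 2 and make the answer wrong.

Fix the coins, assume that no entry is read twice, and allow at most $Q=mJt/400$ entries to be read. Let $r=Jt^3$.

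*Claim: for large $m$, more than $r$ entries are read in the columns of $T$ with probability at most $1/4$.*

For $s\in T$ define a hybrid law $P_{s,T}$. Column $s$ is drawn in advance. The first $r$ entries read in $T\setminus\{s\}$ follow $P_T$, conditionally on column $s$ and the earlier answers. All other entries follow $P_0$ independently. The runs under $P_T$ and $P_{s,T}$ have the same distribution up to the request for an $(r+1)$-th entry in $T$. At that point some column of $T$ has received more than $r/t$ requests. If $A_s$ is the event that column $s$ receives more than $r/t$ requests, the probability in the claim is at most $\mathbb E_T\sum_{s\in T}P_{s,T}(A_s)$.

Fix $s$. Let $\Lambda_T$ be the likelihood ratio of column $s$ and the transcript under $P_{s,T}$ with respect to $P_0$. It is a product of at most $r$ factors, each associated with an entry read in $T\setminus\{s\}$. Each factor has conditional $P_0$-mean 1 and is at most $1/\rho$, where $\rho$ is the least positive probability of a value under $P_0$.

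If $T\cap T'=\{s\}$, no entry contributes to both products, so $\mathbb E_0[\Lambda_T\Lambda_{T'}]=1$. Two independent uniform sets containing $s$ share another server with probability at most $t^2/m$. The average of $\Lambda_T$ over $T\ni s$ thus has mean 1 and variance at most $t^2\rho^{-2r}/m$. By Cauchy–Schwarz, the average of $P_{s,T}(A_s)$ is at most $P_0(A_s)+t\rho^{-r}/\sqrt m$. Since $\sum_sP_0(A_s)\le Qt/r$,

$$\mathbb E_T\sum_{s\in T}P_{s,T}(A_s)\le\frac{Qt^2}{rm}+\frac{t^2\rho^{-r}}{\sqrt m}=\frac1{400}+o(1).$$

This proves the claim.

Call a client *lucky* if the first $\lfloor Jt/100\rfloor$ entries read in its row outside $T$ certify it. These entries are independent, and each is at most $d_j$ with probability at most $2^{j+1}/(Jt)$. Certification through $j$ needs at least $2^{j-1}$ such entries. By $\binom{\ell}{v}\le(e\ell/v)^v$, a client is lucky with probability at most
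$$\sum_{j\ge1}(4e/100)^{2^{j-1}}\le1/8.$$
So more than $m/2$ clients are lucky with probability at most $1/4$.

With probability at least $1/2$, therefore, at least $m/2-r>m/4$ clients are not lucky and have no entry read in $T$. Certifying them takes more than $(m/4)(Jt/100)=Q$ entries. The expected cost is at least $Q/2$. □

## 6 An Algorithm for Solving ODP

This section proves Theorem 4.3. The algorithm gives each object $s$ a probability $x_s\in(0,1]$. A *sample* is a set that contains each $s$ independently with probability $x_s$. The set $H=\{s:x_s=1\}$ is contained in every sample.

**Learning from a sample.** Suppose that an unknown set $T$ gives $q$ a smaller weight than a sample $R$ does. The next two propositions show how to raise the probabilities of $T$ while adding little to $\sum_sx_s$. For a fixed $q$ and a function $g$ on $[0,\infty)$, write $g_s=g(\mathrm{dist}(q,s))$ and $g(A)=\sum_{s\in A}g_s$.

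*Proposition 6.1:* Let $H\subseteq R\subseteq D$. From the distances between $q$ and $R$ one can construct a nonincreasing function $g:[0,\infty)\to[0,1]$ such that

1. $g(R\setminus H)\le\kappa$, and
2. $g(T\setminus H)\ge1$ for every $T$ with $w(q,T)<w(q,R)$.

*Proof:* For the standard weights we first find a nonincreasing $\alpha\ge0$ such that $w(q,T)<w(q,R)$ implies $\alpha(T)>\alpha(R)$. If $|R|<k$, take $\alpha\equiv1$. Otherwise let $\lambda=\delta_k(q,R)$.

- For the weight $\delta_k$, take $\alpha(v)=\mathbf 1[v<\lambda]$. Then $\alpha(T)\ge k>\alpha(R)$.
- For the sum, take $\alpha(v)=\max\{\lambda-v,0\}$. Then $w(q,T)\ge k\lambda-\alpha(T)$, while $w(q,R)=k\lambda-\alpha(R)$.

Put $r=\alpha(R\setminus H)$. For every $T$ as in property 2,
$$\alpha(T\setminus H)\ge\alpha(T)-\alpha(H)>r.$$
Both properties now hold for $g=\min\{1,\alpha/r\}$ if $r>0$, and for $g=\mathbf 1[\alpha>0]$ if $r=0$.

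For a general weight, let $\nu(v)$ be the number of objects of $R\setminus H$ within distance $v$ of $q$. Put $g(v)=1/(1+\nu(v))$ if $\nu(v)<k$, and $g(v)=0$ otherwise. The $i$-th nearest object of $R\setminus H$ has $\nu\ge i$, so $g(R\setminus H)\le\sum_{i=1}^{k-1}1/(1+i)\le\ln k$.

If $w(q,T)<w(q,R)$, monotonicity gives an $i\le k$ with $v:=\delta_i(q,T)<\delta_i(q,R)$. Within distance $v$, the set $T$ has at least $i$ objects and $R$ has at most $i-1$. Since $H\subseteq R$, it follows that $\nu(v)<k$ and that $T\setminus H$ has at least $\nu(v)+1$ objects there. Each of them has $g_s\ge1/(1+\nu(v))$. □

*Proposition 6.2:* Fix $q$, let $R$ be a sample, and let $g$ be given by Proposition 6.1. Then $\mathbb E\sum_{s\notin H}x_sg_s\le4\kappa$.

*Proof:* Order $D\setminus H$ by distance from $q$. Let $z_s=x_s-2\cdot\mathbf 1[s\in R]$, and let $Z\ge0$ be the greatest prefix sum of the $z_s$, including the empty prefix. The $z_s$ are independent, and
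$$\mathbb E\,e^{z_s/2}\le\exp\big(x_s(\tfrac12-1+e^{-1})\big)\le1.$$
The maximal inequality for nonnegative supermartingales gives $\Pr[Z\ge v]\le e^{-v/2}$, so $\mathbb EZ\le2$.

Summation by parts shows that $\sum_{s\notin H}g_sz_s\le Z$ for every nonincreasing $g$ with values in $[0,1]$, even one that depends on $R$. Hence $\sum_{s\notin H}x_sg_s\le2g(R\setminus H)+Z$, whose expectation is at most $2\kappa+2$. □

**Ladder algorithm.** The procedure LADDER receives a guess $t\ge\max\{n,k\}$ with $64t\le N$. It uses the parameters

$$L=\Big\lfloor\log_2\frac N{32t}\Big\rfloor,\qquad \varepsilon=\frac1{64t},\qquad I=2^{17}tL,$$

$$m_j=\lceil N/2^j\rceil,\qquad \pi_j=\min\{1,\,2^{j/2}/L\}\qquad(0\le j\le L).$$

Thus $L\ge1$ and $32t\le N/2^L<64t$. Summing geometric series gives

$$\sum_{j=0}^L\frac1{\pi_j}\le6L,\qquad\sum_{j=0}^L\pi_jm_j\le\frac{7N}L.\tag{1}$$

These two inequalities remove the logarithm. Working on level $j$ only with probability $\pi_j$ slows the passage through all the levels by a constant factor, but divides the work by about $L$.

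Each object $s$ has a *level* $h(s)\in\{0,\dots,L\}$, which determines $x_s=2^{h(s)-L}$, and an upper bound $u(s)$ on its weight. We write $U_j$ for the $m_j$ objects with the greatest upper bounds, ties being broken in a fixed order. The sets $U_j$ are recomputed after each iteration.

> **LADDER**$(t)$
>
> Set $S=\emptyset$, and $h(s)=0$ and $u(s)=\infty$ for all $s$. Repeat $I$ times:
>
> 1. *Select.* For each $j$ pick $q_j$ uniformly from $U_j$. Draw $32L+1$ samples, and let $\sigma_j$ be the median weight of $q_j$ in them. Let $q$ be a $q_j$ with greatest $\sigma_j$.
> 2. *Test.* Draw a new sample $R$, and construct $g$ from $q$, $R$, and $H$ by Proposition 6.1.
> 3. *Promote.* For each $s\notin H$, with probability $\pi_{h(s)}$ compute $\mathrm{dist}(q,s)$. If it was computed, increase $h(s)$ by one with probability $g_s$.
> 4. *Demote.* For each $s$ with $h(s)>0$, decrease $h(s)$ by one with probability $\varepsilon\pi_{h(s)-1}$.
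> 5. *Refresh.* With probability $\varepsilon$ do the following. Add $R$ to $S$. Then, for each $j$, with probability $\pi_j$ set $u(p)=\min\{u(p),w(p,R)\}$ for all $p\in U_j$.
>
> Compute $w(p,D)$ for all $p\in U_L$, and let $\tau'$ be the $n$-th greatest of these values. If $u(p)<\tau'$ for all $p\notin U_L$, return $\{p\in U_L:w(p,D)\ge\tau'\}$ and the set $S\cup U_L$. Otherwise report failure.

Call $p$ *active* if $u(p)\ge\tau$. The algorithm cannot tell which objects are active, and this is why Step 1 tries every scale. The number $a$ of active objects never increases.

*Proposition 6.3:* Unless it reports failure, LADDER returns $\mathit{Out}$ and a solving set. It does not fail if $a<m_L$ at the end.

*Proof:* At all times $u(p)\ge w(p,S)\ge w(p,D)$, and clearly $\tau'\le\tau$. If the final test passes, every $p\notin U_L$ has $w(p,S)<\tau$. Hence $\mathit{Out}\subseteq U_L$, $\tau'=\tau$, and $S\cup U_L$ is a solving set. If $a<m_L$, then $U_L$ contains all the active objects, and these include $\mathit{Out}$. So $\tau'=\tau$ and the test passes. □

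*Proposition 6.4:* On every input, LADDER$(t)$ has expected cost $O(\kappa Nt)$, and $\mathbb E|S\cup U_L|=O(\kappa tL)$.

*Proof:* Let $X_i$ be the value of $\sum_sx_s$ at the start of iteration $i$. Consider
$$\Psi=\sum_{s\in D}\ \sum_{j<h(s)}\frac{2^{j-L}}{\pi_j},$$
which is nonnegative and initially zero.

Given $q$ and $R$, Step 3 increases $\Psi$ by $\sum_{s\notin H}x_sg_s$ in expectation. Since $R$ is drawn independently of $q$, Proposition 6.2 bounds the expected increase by $4\kappa$.

Step 4 decreases $\Psi$ in expectation by $\varepsilon x_s/2$ for each $s$ of positive level. The objects of level zero contribute less than $64t$ to $X_i$, and Step 3 lowers no probability. The expected decrease is thus at least $\varepsilon(X_i-64t)/2$. Summing over the iterations and using $\Psi\ge0$,

$$\sum_{i=1}^I\mathbb EX_i\le I\,(64t+8\kappa/\varepsilon)\le576\,\kappa tI.\tag{2}$$

Given the state at the start of iteration $i$, the expected costs are as follows:

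- Steps 1 and 2 cost $O(L^2X_i)$.
- Step 3 costs at most $\sum_s\pi_{h(s)}\le\sum_s2^{h(s)}/L=2^LX_i/L$.
- Step 5 costs at most $7\varepsilon NX_i/L\le7\cdot2^LX_i/L$, by (1).

As $L^3=O(2^L)$, each of these is $O(2^LX_i/L)$. By (2) the total is $O(\kappa t^22^L)=O(\kappa Nt)$. The final scans cost $Nm_L\le64Nt$. Lastly, $\mathbb E|S|\le\varepsilon\sum_i\mathbb EX_i=O(\kappa tL)$. □

*Proposition 6.5:* If the instance is $t$-solvable, LADDER$(t)$ fails with probability at most $1/8$.

*Proof:* Take $B$ and $T$ from Definition 4.2, with $T$ independent of the algorithm. Let $y_s=\Pr[s\in T]$, so that $\sum_sy_s\le t$.

For $1\le i\le N$, let $j(i)$ be the least $j$ with $m_j\le i$, or $L$ if there is none. Put $c_i=1/(\pi_{j(i)}m_{j(i)})$. Since $\pi_{j+1}\le\sqrt2\,\pi_j$ and $m_{j+1}\le\frac{33}{64}m_j$, the product $\pi_jm_j$ decreases with $j$. Hence $c_i$ is nonincreasing in $i$. Define $\Phi=\Phi_1+\Phi_2\ge0$, where

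$$\Phi_1=\sum_{s\in D}y_s\sum_{j=h(s)}^{L-1}\frac1{\pi_j},\qquad\Phi_2=16t\sum_{i=1}^{a}c_i.$$

At most $2m_j$ values of $i$ have $j(i)=j$. By (1), initially $\Phi\le6tL+16t\cdot12L=198tL$.

Only Step 4 can increase $\Phi$, and it does so by at most $\varepsilon\sum_sy_s\le1/64$ in expectation. We show that, whenever $a\ge m_L$, the other steps decrease $\Phi$ by at least $1/32$ in expectation.

Fix the state at the start of such an iteration and let $j^*=j(a)$. All objects of $U_{j^*}$ are active. Let $f(p)$ be the probability that $w(p,R)\ge\tau$ for a sample $R$.

*Case 1: more than half of the objects of $U_{j^*}$ have $f(p)<3/4$.* Each of them becomes inactive in Step 5 with probability at least $\varepsilon\pi_{j^*}/4$. So $a$ decreases by at least $\varepsilon\pi_{j^*}m_{j^*}/8=\varepsilon/(8c_a)$ in expectation. Each unit of decrease lowers $\Phi_2$ by at least $16tc_a$. The expected decrease of $\Phi_2$ is therefore at least $2t\varepsilon=1/32$.

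*Case 2: at least half of the objects of $U_{j^*}$ have $f(p)\ge3/4$.* Consider three events in Step 1.

- The object $q_{j^*}$ has $f(q_{j^*})\ge3/4$. This has probability at least $1/2$.
- No $q_j$ belongs to $B$. This fails with probability at most $\sum_jt/m_j\le t2^{L+1}/N\le1/16$.
- For all $j$, $f(q_j)\ge3/4$ implies $\sigma_j\ge\tau$, and $f(q_j)\le1/4$ implies $\sigma_j<\tau$. By Hoeffding's inequality this fails with probability at most $(L+1)e^{-4L}\le1/16$.

All three hold with probability at least $3/8$. In that case the greatest median is at least $\tau$, so the selected object satisfies $f(q)>1/4$ and $q\notin B$. Hence, with probability at least $3/32$, we have $q\notin B$ and $w(q,R)\ge\tau$. For such $q$ and $R$, Proposition 6.1 gives

$$\sum_{s\notin H}y_sg_s=\mathbb E_T\,g(T\setminus H)\ge\Pr_T[w(q,T)<\tau]\ge\frac12.$$

The left side is exactly the expected decrease of $\Phi_1$ in Step 3, given $q$ and $R$. So $\Phi_1$ decreases in that step by at least $3/64>1/32$ in expectation.

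Thus $\Phi$ has conditional drift at most $-1/64$ as long as $a\ge m_L$. By optional stopping, the expected number of iterations that start with $a\ge m_L$ is at most $64\cdot198\,tL<I/8$. By Markov's inequality, $a\ge m_L$ holds at the end with probability at most $1/8$. Proposition 6.3 completes the proof. □

*Proof of Theorem 4.3:* Start with $t=\max\{n,k\}$ and run LADDER$(t)$, doubling $t$ and using fresh coins after each failure. If $64t>N$, compute all the distances and take $S=D$ instead. This costs less than $64Nt$ and gives $|S|<64t$. The answer is correct by Proposition 6.3.

The guesses below $t^*$ have total expected cost $O(\kappa Nt^*)$ by Proposition 6.4. Let $t_0<2t^*$ be the first guess that is at least $t^*$. By Proposition 6.5, the guess $2^it_0$ is reached with probability at most $8^{-i}$. The remaining expected cost is thus $O(\kappa Nt^*\sum_i4^{-i})$.

The set built for a guess $t$ has expected size $O(\kappa t\ln(e+N/t))$. Summing over the guesses in the same way gives $\mathbb E|S|=O(\kappa t^*\log(2N/t^*))$. □

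It remains to justify the variant used in Corollary 4.4, where dist is a metric and $w(q,A\cup\{q\})$ replaces $w(q,A)$. Apply Proposition 6.1 to $H\cup\{q\}\subseteq R\cup\{q\}$. Its two properties then hold for the modified weight with $\kappa+1$ in place of $\kappa$, and the rest of the analysis is unchanged.

## 7 Discussion

The returned set can be used for prediction as in [4]: a new object is flagged when its weight in that set is at least $\tau$. The set can also be made *robust*, so that it classifies every object of $D$ correctly, with no further distance computations. Only objects of $U_L$ can be misclassified. Their $k$ nearest neighbors are known from the final scans, and adding them takes $O(kt^*)$ objects in expectation.

For the standard weights, the work besides distance computations is modest. Objects can be stored in arrays by level and sampled by geometric skips, weights can be evaluated by linear-time selection, and upper bounds can be kept in an order-statistics tree. By (1), a call of LADDER updates $O(N)$ bounds in expectation. At unit cost per distance and per random draw, the whole algorithm takes expected time $O(Nt^*+N\log^2N)$ and memory $O(N)$.

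The results have three limits. The constants were chosen to shorten the proofs, and no claim is made about practical speed. Theorem 5.1 concerns the worst data set with a given bound on OPT, so other methods can be faster on particular inputs, such as low-dimensional data. Theorem 5.3 does not cover algorithms that are allowed to err.

## 8 Conclusions

For the two usual weights, detecting the outliers in data sets that have a solving set of size $t$ takes $\Theta(Nt)$ distance computations, over the ranges stated in Section 5. This is the cost of verifying such a set when it is given. A small solving set therefore guarantees fast exact detection, whatever the dimension and the distance function. Whether a deterministic algorithm can attain the same bound is left open.
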